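\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb{E}}

\title{Nearly Optimal Feedback Time for Exact Modular Inference\\ with Short Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the pipeline problem of Felzenszwalb and McAllester. Several modules, each with a private cost function, must find a jointly lightest interpretation by exchanging messages with their neighbors. Let $n$ be the number of modules, and let $M$ be the number of bits needed to write a value and an integer weight on every interface. We show that any deterministic system that computes the lightest weight, however much feedback it uses, can be replaced by one that takes $O(M\log^2 n)$ communication steps. The replacement uses messages of $O(CM^3)$ bits, and succeeds on every input where the communication record of each original module fits in $C$ bits. It also recovers the interpretation if this is unique and the original system certifies uniqueness. This result places no limit on local computation. For a chain of modules with an abstraction hierarchy, the computation is polynomial in $M$, a bound on the lightest weight, and a bound on the width of a mixed-level abstraction that singles out the optimum.

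Longer messages reduce the time further. For wide interfaces, and message lengths ranging from a large polynomial to a small exponential, the resulting time is optimal within a factor $O(\log^2 n)$ on every connected network. In this range, systems that sweep forward and backward along a chain are slower than ours by a factor $\Omega(n/\log^2 n)$ in the worst case.
\end{abstract}

\section{Introduction}

We consider systems in which several processing modules must agree on one globally optimal interpretation of their input. Each module knows its own costs and talks only to its neighbors. A speech recognizer feeding a parser is one example. The value passed across an interface, such as a word string or an edge map, has exponentially many possibilities, so a module cannot report the cost of each one.

Felzenszwalb and McAllester (2007) named this the \emph{pipeline problem}. They argued that hard decisions and $n$-best lists should give way to feedback, and proposed hierarchical A* lightest derivation (HA*LD) as a mechanism for it. Their analysis bounds the number of statements that this algorithm expands. It leaves open a more basic question: for how long must information travel back and forth, and how should the traffic be organized?

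We study this question in a model that allows arbitrary messages and any connected network of $n$ modules. Time is measured in \emph{ticks}, where a tick is the time a message takes to cross one interface. Costs are non-negative integers, and $M$ is the total number of bits in a hypothesis for all the interfaces, including their weights.

Our main result is a speed-up theorem. Take any deterministic system that computes the lightest weight, and choose $C\ge1$ and $\beta\ge2$. We construct a system with messages of $O(C\beta^2M^3)$ bits that runs for
\[
O\!\left(n+\frac{M\log^2 n}{\log\beta}\right)\ \text{ticks}.
\]
It finds the lightest weight whenever the original system's record of messages and output, at each module, has at most $C$ bits. The time does not depend on $C$, on the time taken by the original system, or on the diameter of the network. If the original system also certifies a unique lightest interpretation, the new system finds that interpretation.

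The speed-up theorem does not charge for local computation. For a chain with an abstraction hierarchy we give an efficient implementation. Its computation is polynomial in $M$, $\beta$, a bound $W$ on the lightest weight, and a parameter $\kappa$. It succeeds whenever some abstraction with at most $\kappa$ cells per interface singles out the optimum. That abstraction may mix levels and depend on the input, and the algorithm is not told what it is.

We also prove a lower bound for every connected network. Suppose that interface values have $m$ bits and messages have $b$ bits, with $M\le b\le 2^{m/3}/(256M^4)$. Then $\Omega(M/\log b)$ ticks are necessary, even for randomized systems and inputs with $C=O(M)$. For $b\ge M^8$ this matches the upper bound within a factor $O(\log^2 n)$.

The closest earlier technique is the halving argument of Aho, Ullman, and Yannakakis (1983). Adapted to our problem, it uses $O(M)$ rounds in which every module hears from every other. On a network this takes $M$ times the diameter. Our algorithm removes the diameter by letting each module act at every tick, on recent news from nearby modules and old news from distant ones. It uses a way of counting hypotheses under which the errors caused by old news are paid for by progress already made.

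\subsection{Sweeps and Recurrence}

Feedback in a chain is often organized in sweeps. Coarse-to-fine dynamic programming (Raphael, 2001) makes a forward pass, traces back a best path, and refines it. Multilevel parsers (Charniak et al., 2006) make an analogous pair of passes at each level of abstraction. The alternative is a recurrent system, in which all neighboring stages exchange messages all the time.

Our bounds separate these two designs. In the range of message lengths above, a chain requires $\Omega(M/\log b)$ \emph{sweeps}, and each sweep takes $n-1$ ticks. So in the worst case a full sweep accomplishes little more than one tick of a recurrent system. With fewer than $n-1$ sweeps, messages must have length $\Omega(2^{m/3}/M^4)$, even on inputs where $m+1$ abstract states per interface prove optimality.

\subsection{Overview}

Section~\ref{sec:model} defines the model and extracts a certificate from any exact system. Section~\ref{sec:alg} describes the algorithm and proves the speed-up theorem. Section~\ref{sec:abs} gives the implementation for abstraction hierarchies, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:other} relates our techniques to earlier ones, and Section~\ref{sec:concl} concludes.

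\section{Modular Inference Problems}
\label{sec:model}

A \emph{network} is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes. Its nodes are \emph{modules} and its edges are \emph{interfaces}. An \emph{interpretation} $x$ gives each interface a value in $\{0,1\}^m$, where $m\ge1$. We write $x_v$ for the values on the interfaces of $v$.

An input gives each module a cost function $c_v(x_v)$ with values in $\{0,1,2,\ldots,\infty\}$. The \emph{weight} of $x$ is $c(x)=\sum_v c_v(x_v)$. We denote the lightest weight by $w^*$, and the lightest interpretation by $x^*$ when it is unique. An integer $W\ge1$ is fixed in advance, and the legal inputs are those with $w^*\le W$. Logarithms are in base 2, and we set
\[
m'=m+\log(W+1),\qquad M=|E|\,m'.
\]
Note that $n\le2|E|\le M$.

A \emph{pipeline} is a path with modules, or stages, $1,\ldots,n$. Each finite cost $c_i(x_{i-1},x_i)$ can be read as a weighted rule that derives a value for the next interface from a value for the previous one. A lightest interpretation is then a lightest derivation in the sense of Felzenszwalb and McAllester.

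\subsection{Systems}

A \emph{system} specifies a program for each module. All modules know $G$, $m$ and $W$, but only $v$ knows $c_v$. In each tick a module sends a possibly empty message to each neighbor. The message depends on the module's cost function and on the messages it received in earlier ticks. We ignore the cost of local computation except in Section~\ref{sec:abs}.

A deterministic system is \emph{exact} if, on every legal input, every module halts and outputs $w^*$. It is \emph{strict} if each module $v$ also outputs $x^*_v$ when the lightest interpretation is unique, and reports a tie otherwise.

The \emph{record} of a module is a binary encoding of what happened to it during a run. It lists the nonempty messages sent and received, with their ticks and interfaces, followed by the halting tick and the output.

\subsection{Certificates}

A \emph{vocabulary} assigns a function of $x_v$, with values in $\{0,1,2,\ldots,\infty\}$, to each module $v$ and each binary string. We call the function a \emph{bound} and the string its \emph{name}. The vocabulary is known to all modules. A bound is \emph{valid} if it is at most $c_v$ everywhere.

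\begin{definition}[Certificate]
A certificate of length $C$ consists of a valid bound $g_v$ for each module, with a name of at most $C$ bits, such that $g(x)=\sum_v g_v(x_v)\ge w^*$ for every $x$. It is strict if equality holds for only one $x$.
\end{definition}

Equality always holds at a lightest interpretation, so a strict certificate implies uniqueness. The next lemma shows that certificates account for every exact system. It is an instance of the rectangle argument of Yao (1979).

\begin{lemma}
\label{lem:cert}
For every exact system there is a vocabulary with the following property. If all records on a legal input have at most $C$ bits, then that input has a certificate of length $C$. If the system is strict and the lightest interpretation is unique, this certificate is strict.
\end{lemma}

\begin{proof}
Say that a cost function \emph{fits} a record of $v$ if module $v$, holding that function and receiving the recorded messages, produces that record. Let each record name the pointwise minimum of the functions that fit it. Let all other strings name the zero function. The actual records of a run name valid bounds $g_v$, because $c_v$ fits its own record.

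Take any $x$ with $g(x)\le w^*$. For each $v$, choose a function $c'_v$ that fits the actual record and has $c'_v(x_v)=g_v(x_v)$. The input $c'$ is legal since $c'(x)\le W$. By induction on ticks, the run on $c'$ produces the same records as the actual run. The system is exact, so the lightest weight for $c'$ is $w^*$. Hence $g(x)=c'(x)=w^*$, and $x$ is lightest for $c'$. In the strict case the outputs state that $x^*$ is the only lightest interpretation for $c'$, so $x=x^*$.
\end{proof}

\section{Recurrent Elimination}
\label{sec:alg}

Fix a vocabulary. In our algorithm the modules announce valid bounds, which eliminate hypotheses about the answer. Announcements are relayed through the network. One that is made in tick $s$ can be used at distance $d$ in tick $s+d$. The difficulty is to decide what to announce without knowing what distant modules have just eliminated.

\subsection{Candidates}

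Fix a rooted spanning tree of $G$. A \emph{candidate} consists of an interpretation $x$ and a number $s_v\in\{0,\ldots,W\}$ for each module. The number at the root is the \emph{claimed weight}, denoted $y$. Every other $s_v$ is attached to the interface between $v$ and its parent. With its attached number, an interface has at most $2^{m'}$ possible values.

The \emph{portion} of a candidate at $v$ consists of the values on the interfaces of $v$, together with $y$ if $v$ is the root. Its \emph{allowance} is $s_v$ minus the numbers of the children of $v$. The allowances add up to $y$. A bound for $v$ \emph{rejects} a portion if its value at $x_v$ exceeds the allowance.

A lightest interpretation gives a \emph{true} candidate, in which $s_v$ is the total cost in the subtree of $v$. No valid bound rejects a portion of a true candidate. When $x^*$ is unique we denote its true candidate by $a^*$.

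Suppose that a certificate rejects no portion of some candidate. Then $w^*\le g(x)\le y$. So the certificate rejects a portion of every candidate with $y<w^*$. If it is strict, the same holds for every candidate with $y\le w^*$ other than $a^*$. Indeed, equality forces $x=x^*$, and forces each allowance to be $g_v(x^*_v)=c_v(x^*_v)$.

A portion at $v$ \emph{survives at time $t$} if no bound announced by $v$ in ticks up to $t$ rejects it. A candidate survives if all its portions do. Everything survives at times $t\le0$.

\subsection{Clusters and Counts}

Let $L=\lceil\log n\rceil$. We use nested partitions $P_0,\ldots,P_L$ of the modules into \emph{clusters}, where $P_0$ consists of singletons and $P_L=\{V\}$. Any two modules in a cluster of level $j$ must be at distance less than $2^j$ in $G$. Clusters at different levels are treated as distinct even if they are equal as sets. Let $\lambda(e)$ be the lowest level at which both ends of $e$ lie in one cluster. We require
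\begin{equation}
\sum_{e\in E}2^{\lambda(e)}=O(|E|\log n).
\label{eq:stretch}
\end{equation}

For a pipeline, consecutive blocks of $2^j$ stages will do. In general we use the theorem of Fakcharoenphol, Rao, and Talwar (2004): for every metric $d$ on $n$ points there is a random ultrametric $d'\ge d$ such that $\Ex\,d'(u,v)=O(\log n)\,d(u,v)$ for all $u,v$. Apply it to distances in $G$, and fix an outcome with $\sum_e d'(e)=O(|E|\log n)$. For $j<L$, put $u$ and $v$ together when $d'(u,v)<2^j$. Then $2^{\lambda(e)}\le2d'(e)$, which gives~(\ref{eq:stretch}).

The \emph{boundary} of a cluster $U$ consists of the interfaces with exactly one end in $U$, together with $y$ if $U$ contains the root. We define a \emph{count} $\Phi^t_U$, which is a function of the boundary values. At level 0 the count is 1 if the portion survives at time $t$, and 0 otherwise. At higher levels it is
\begin{equation}
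\Phi^t_U=\sum_z\ \prod_{U'}\sqrt{\Phi^t_{U'}}.
\label{eq:count}
\end{equation}
Here $U'$ ranges over the children of $U$, and $z$ ranges over assignments to the interfaces joining different children. If there are no such interfaces the sum has one term.

Without the square root, (\ref{eq:count}) would be the number of surviving ways to fill in $U$. The square root weakens the influence of small clusters on large ones.

\begin{lemma}
\label{lem:count}
The count of a cluster $U$ at level $j$ is non-increasing in $t$. It is at least $1$ if the interfaces inside $U$ can be filled in so that all portions in $U$ survive, and it is $0$ otherwise. Moreover,
\[
\log\Phi^t_U\le m'\sum_{e\text{ inside }U}2^{\lambda(e)-j}.
\]
\end{lemma}

\begin{proof}
All claims follow by induction on $j$. Once $z$ is fixed, the children can be filled in independently. For the inequality, each interface in $z$ multiplies the number of terms by at most $2^{m'}$, and the square root halves the logarithmic bounds for the children.
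\end{proof}

Let $p^t_U(z)$ be the term for $z$ in~(\ref{eq:count}) divided by $\Phi^t_U$. This is a distribution over $z$, conditional on the boundary values. If the count is zero we take it to be uniform.

We also need a distribution over $y$. It must be useful whatever the value of $w^*$. Write $\phi_t(y)$ for the count of the top cluster, and $F_t(y)=\sum_{y'\le y}\phi_t(y')$. On the values with $\phi_t(y)>0$, define
\[
\pi_t(y)=\frac{1}{Z_t}\,\frac{\phi_t(y)}{F_t(y)},
\]
where $Z_t$ is the normalizing constant. Such values exist because a true candidate survives. The first term of $Z_t$ is 1, and each later term is at most $\ln(F_t(y)/F_t(y-1))$. Lemma~\ref{lem:count} shows that positive counts are at least 1 and that $\log F_t(W)\le2M$. Therefore
\begin{equation}
Z_t\le1+\ln F_t(W)\le3M.
\label{eq:Z}
\end{equation}

\subsection{The Algorithm}

The \emph{delayed distribution} $\mu_t$ generates a candidate from the top down. It draws $y$ from $\pi_{t-2^L}$. Then, for $j=L,\ldots,1$, each cluster $U$ at level $j$ draws its $z$ from $p^{\,t-2^j}_U$.

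The portion at $v$ depends only on $y$ and on the draws made in clusters containing $v$. The draw at level $j$ uses announcements that are at least $2^j$ ticks old, made at distance less than $2^j$ from $v$. So in tick $t$, module $v$ can compute the distribution of its own portion under $\mu_t$.

For example, consider a pipeline with four stages. The claimed weight and the middle interface are drawn using information that is four ticks old. The two outer interfaces are drawn using information that is two ticks old.

Given $C\ge1$ and $\beta\ge2$, set
\[
\theta=\frac{1}{12nM\beta^2},\qquad
\Lambda=(L+1)\Big(2^L\log(W+1)+m'\sum_e2^{\lambda(e)}\Big),\qquad
T=\Big\lfloor\frac{\Lambda}{\log\beta}\Big\rfloor+1.
\]
By~(\ref{eq:stretch}) we have $\Lambda=O(M\log^2 n)$.

\begin{definition}[Recurrent elimination]
In each tick $t=1,\ldots,T$, every module repeats the following step for as long as it can. It finds a valid bound with a name of at most $C$ bits that rejects a set of its still surviving portions of $\mu_t$-probability greater than $\theta$, and announces that bound.

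After $n$ more ticks all announcements are known everywhere. Each module outputs $\hat y$, the least claimed weight of a surviving candidate. If just one surviving candidate has this claimed weight, each module checks that its actual cost there is within its allowance. Any objection is relayed for another $n$ ticks. If there is none, the modules output the interpretation of that candidate.
\end{definition}

Suppose the input has a certificate $(g_v)$ of length $C$. Module $v$ could always announce $g_v$. So its stopping rule ensures that
\begin{equation}
\mu_t\big(\text{the portion at $v$ survives at time $t$ and is rejected by $g_v$}\big)\le\theta.
\label{eq:star}
\end{equation}
The analysis below uses only~(\ref{eq:star}) and the validity of the announced bounds.

\subsection{Correctness and Running Time}

Let $\tau=w^*$ if the certificate is strict, and $\tau=w^*-1$ otherwise. Call a candidate \emph{spurious} if $y\le\tau$ and it is not a true candidate. The certificate rejects a portion of every spurious candidate. We will show that no spurious candidate survives at time $T$. For the next two lemmas, suppose that one does.

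For $t\le T$ define $\psi_t=\log F_t(\tau)$. This is non-negative and non-increasing, and it equals $\psi_0$ for $t\le0$.

We need two more distributions, which appear only in the analysis. The \emph{current distribution} $\nu_t$ draws $y\le\tau$ with probability $\nu_t(y)=\phi_t(y)/F_t(\tau)$, and then uses $p^t_U$ in every cluster. By Lemma~\ref{lem:count}, its support is exactly the set of candidates with $y\le\tau$ that survive at time $t$.

The distribution $\rho_t$ draws $y$ as $\nu_{t-2^L}$ does, and then continues as $\mu_t$ does. For $y\le\tau$ we have $F_s(y)\le F_s(\tau)$ at every time $s$. So~(\ref{eq:Z}) gives the pointwise inequality
\begin{equation}
\rho_t\le3M\mu_t.
\label{eq:dom}
\end{equation}

We compare $\nu_t$ and $\rho_t$ through their relative entropy, measured in bits. The first lemma says that they are far apart at every tick. The second says that this cannot go on for $T$ ticks.

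\begin{lemma}[Separation]
\label{lem:sep}
For $1\le t\le T$ we have $\KL(\nu_t\,\|\,\rho_t)\ge\log\beta$.
\end{lemma}

\begin{proof}
Let $S$ be the set of spurious candidates that survive at time $t$. By~(\ref{eq:star}) and a union bound, $\mu_t(S)\le n\theta$. Then~(\ref{eq:dom}) gives $\rho_t(S)\le1/(4\beta^2)$.

We claim that $\nu_t(S)\ge1/2$. If $\tau=w^*-1$ then $\nu_t(S)=1$. Otherwise we must show that $\nu_t(a^*)\le1/2$. Consider the draws that produce $a^*$, counting the draw of $y$ as level $L+1$. The support contains another candidate, so one of these draws has an alternative outcome of positive probability. Choose such a draw at the lowest possible level.

At all lower levels, each sum~(\ref{eq:count}) evaluated on the boundary values of $a^*$ has a single nonzero term. By induction those counts all equal 1. So in the chosen draw the outcome of $a^*$ has unnormalized weight 1. The alternative has unnormalized weight at least 1, by Lemma~\ref{lem:count}. This proves the claim.

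Relative entropy does not increase if we observe only membership in $S$, and the entropy of one bit is at most 1. Hence
\[
\KL(\nu_t\,\|\,\rho_t)\ge\nu_t(S)\log\frac1{\rho_t(S)}-1
\ge\tfrac12\log(4\beta^2)-1=\log\beta.\qedhere
\]
\end{proof}

\begin{lemma}[Delay]
\label{lem:delay}
We have $\sum_{t=1}^T\KL(\nu_t\,\|\,\rho_t)\le\Lambda$.
\end{lemma}

\begin{proof}
Fix $s\le t\le T$, and take expectations over a candidate drawn from $\nu_t$. On such a candidate all counts at times $s$ and $t$ are positive. Define
\[
\Delta_j=\Ex\sum_{U\in P_j}\log\frac{\Phi^s_U}{\Phi^t_U},\qquad
D_j(s)=\Ex\sum_{U\in P_j}\log\frac{p^t_U}{p^s_U},\qquad
D_{\rm top}(s)=\Ex\log\frac{\nu_t(y)}{\nu_s(y)},
\]
with $0\le j\le L$ for $\Delta_j$ and $1\le j\le L$ for $D_j$.

Each $\Delta_j$ is non-negative because counts do not increase. Under $\nu_t$, the draw in $U$ has distribution $p^t_U$ given its boundary values. So $D_j(s)$ is a sum of averages of relative entropies, and is non-negative. The same is true of $D_{\rm top}(s)$.

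Every cluster at level $j-1$ is a child of exactly one cluster at level $j$. The definitions of $p_U$ and $\nu$ therefore give
\[
D_j(s)=\Delta_j-\tfrac12\Delta_{j-1},\qquad
D_{\rm top}(s)=\psi_s-\psi_t-\Delta_L.
\]
Non-negativity now implies $\Delta_L\le\psi_s-\psi_t$ and $\Delta_{j-1}\le2\Delta_j$. It follows that
\begin{equation}
D_j(s)\le\Delta_j\le2^{L-j}(\psi_s-\psi_t),\qquad
D_{\rm top}(s)\le\psi_s-\psi_t.
\label{eq:levels}
\end{equation}

Both $\nu_t$ and $\rho_t$ are products of one factor for $y$ and one factor for each cluster above level 0. Applying~(\ref{eq:levels}) with a different $s$ at each level, we obtain
\begin{align*}
\KL(\nu_t\,\|\,\rho_t)&=D_{\rm top}(t-2^L)+\sum_{j=1}^LD_j(t-2^j)\\
&\le(\psi_{t-2^L}-\psi_t)+\sum_{j=1}^L2^{L-j}(\psi_{t-2^j}-\psi_t).
\end{align*}
For any delay $d$, telescoping gives $\sum_{t=1}^T(\psi_{t-d}-\psi_t)\le d\psi_0$. So each of the $L+1$ terms contributes at most $2^L\psi_0$ to the sum over $t$. Finally, Lemma~\ref{lem:count} gives
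\[
2^L\psi_0\le2^L\log(W+1)+m'\sum_e2^{\lambda(e)}=\frac{\Lambda}{L+1}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
Recurrent elimination takes $O(n+M\log^2 n/\log\beta)$ ticks and uses messages of $O(C\beta^2M^3)$ bits. On every legal input $\hat y\le w^*$, and any interpretation that it outputs is lightest. If the input has a certificate of length $C$ then $\hat y=w^*$. If it has a strict certificate of length $C$ then the algorithm outputs $x^*$.
\end{theorem}

\begin{proof}
The algorithm takes $T+2n$ ticks. Each announcement removes more than $\theta$ of the probability under $\mu_t$, so a module makes fewer than $1/\theta$ announcements per tick. A module forwards each batch of announcements once, on first hearing it. So a message contains at most one batch from each module, for a total of $O(nC/\theta)=O(C\beta^2M^3)$ bits.

True candidates always survive, so $\hat y\le w^*$. An interpretation that passes the final check has weight at most $\hat y$, and is therefore lightest.

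Now suppose there is a certificate of length $C$. If a spurious candidate survived at time $T$, Lemmas~\ref{lem:sep} and~\ref{lem:delay} would give $T\log\beta\le\Lambda$. This contradicts the choice of $T$. Hence $\hat y=w^*$. In the strict case $a^*$ is the only surviving candidate with this claimed weight, and it passes the check.
\end{proof}

Running the algorithm with the vocabulary of Lemma~\ref{lem:cert} gives our main result.

\begin{theorem}[Speed-up]
\label{thm:speed}
For every exact system $\mathcal A$, and all $C\ge1$ and $\beta\ge2$, there is a deterministic system that takes $O(n+M\log^2 n/\log\beta)$ ticks, uses messages of $O(C\beta^2M^3)$ bits, and outputs $w^*$ on every legal input where the records of $\mathcal A$ have at most $C$ bits. On such an input it also outputs $x^*$, provided that $\mathcal A$ is strict and the lightest interpretation is unique.
\end{theorem}

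In the strict case $C$ need not be known. We can run the algorithm with both parameters equal to $2^{2^i}$, for $i=0,1,\ldots$, until it outputs an interpretation. For $C\ge4$ this takes $O(M\log^2 n+n\log\log C)$ ticks, with messages of $O(C^6M^3)$ bits.

\section{Certificates Derived from Abstractions}
\label{sec:abs}

With an arbitrary vocabulary the local computations can be very expensive. Here we show that they are efficient for a pipeline with an abstraction hierarchy.

A \emph{cell} is the set of strings in $\{0,1\}^m$ with a given prefix. We assume that stage $i$ can evaluate an \emph{abstract cost} $c_i(X,X')\in\{0,1,\ldots,\infty\}$ for cells $X$ and $X'$ of its two interfaces. The end stages have only one argument. Abstract costs must agree with the actual costs on singletons, and must not decrease when a cell shrinks.

A \emph{mixed abstraction} partitions each interface into cells of any sizes. Its \emph{width} is the largest number of cells at an interface. It is \emph{conclusive} if just one sequence of its cells has total abstract cost at most $w^*$, and that sequence consists of singletons. A conclusive abstraction defines a strict certificate: let $g_i$ be the abstract cost of the cells containing its arguments.

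This notion includes the inputs with a unique optimum that are easy for HA*LD. In the hierarchies of Felzenszwalb and McAllester, a rule joins statements at a single level. For cells at different levels we can define the cost by first enlarging the smaller cell. Now split every non-singleton cell that lies on a single-level derivation of weight at most $w^*$.

The resulting abstraction is conclusive. Any sequence of its cells with cost at most $w^*$ can be lifted to the level of its largest cell without increasing the cost. That cell was not split, so it is a singleton. Each split cell is among the $K$ statements in their bound of $2K$ expansions, so the width is at most $K+1$.

\begin{theorem}
\label{thm:abs}
For a pipeline with abstract costs, and any $\kappa\ge1$ and $\beta\ge2$, there is a deterministic system that takes $O(n+M\log^2 n/\log\beta)$ ticks and outputs $x^*$ on every legal input having a conclusive abstraction of width at most $\kappa$. Its messages have length polynomial in $\kappa$, $M$ and $\beta$. The number of arithmetic operations, square roots, comparisons and abstract cost evaluations is polynomial in $\kappa$, $M$, $\beta$ and $W$.
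\end{theorem}

\begin{proof}
Use blocks of $2^j$ stages as clusters, and stage $n$ as the root. We change only the choice of announcements.

In tick $t$, stage $i$ builds a partition for each of its interfaces. It starts from the whole set of strings, and splits any non-singleton cell whose probability under $\mu_t$ exceeds $\theta/(2\kappa)$. At most $2\kappa/\theta$ cells are split at each depth, so the partition has at most $Q=1+2\kappa m/\theta$ cells. The stage announces its partitions and the table of their abstract costs. Costs above $W$ are reported as $W+1$, which does not change what they reject. This is a valid bound, and messages have $O(nQ^2m')$ bits.

Let $g_i$ come from a conclusive abstraction of width at most $\kappa$. If one of its cells has probability above $\theta/(2\kappa)$, then all the proper ancestors of that cell were split. So the cell is a union of announced cells. Where each argument of $g_i$ lies in such a cell, the announced bound rejects every portion that $g_i$ rejects. The other cells of the abstraction, on at most two interfaces, have total probability at most $\theta$. This proves~(\ref{eq:star}), and correctness follows as in Theorem~\ref{thm:main}.

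It remains to bound the computation. At each interface, the common refinement of the partitions that a stage has heard of contains at most $2TQ$ cells. The counts that the stage needs depend only on these cells and on the attached numbers. A cluster has at most two boundary values, and draws at most one interface. So~(\ref{eq:count}) can be tabulated by summing over pairs of a cell and a number, with each term multiplied by the size of the cell.

Draws are uniform within these cells. The distribution of the stage's portion can therefore be computed by passing a table of boundary probabilities down through its $L$ enclosing clusters. The final step is ordinary dynamic programming over cells and numbers. All of these tables have size polynomial in $TQW$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Now we show that the running time is close to optimal on every network. We also consider \emph{sweep systems} for pipelines. In a forward sweep, stages $1,\ldots,n-1$ take turns sending one message to the right. In a backward sweep, stages $n,\ldots,2$ take turns sending one message to the left. A sweep system performs one sweep after another, in any sequence of directions.

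We use a pointer chasing bound in the style of Nisan and Wigderson (1993). We include the proof because we need an arbitrary order of speakers.

\begin{lemma}
\label{lem:ptr}
Let $f_1,\ldots,f_k$ be independent uniformly random functions from $\{0,1\}^\ell$ to itself. Let $z_0=0^\ell$ and $z_j=f_j(z_{j-1})$. Let $v_1,\ldots,v_{k+1}$ be modules with $v_j\ne v_{j+1}$, and give $f_j$ to $v_j$. Suppose that the modules write deterministic messages on a shared board, in a fixed order, and that the final board has entropy at most $H$. If $v_1,\ldots,v_k$ is not a subsequence of the order of writers, then $v_{k+1}$ guesses the first bit of $z_k$ with probability at most
\[
\tfrac12+k\sqrt{(H+k\ell)/2^\ell}.
\]
\end{lemma}

\begin{proof}
We maintain an index $p$, initially 1. Let $Y$ consist of the messages so far and $z_1,\ldots,z_{p-1}$. Fixing $Y$ imposes a separate condition on the input of each module, so the inputs are independent given $Y$. For an $\ell$-bit variable $z$, let $\delta(z)$ be the total variation distance of $z$ from uniform, conditional on $Y$ and averaged over $Y$. Initially $\delta(z_1)=0$.

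Given $Y$, the value $z_p$ is a function of the input of $v_p$. So a message from any other module leaves $\delta(z_p)$ unchanged. Just before $v_p$ writes, we add $z_p$ to $Y$ and increase $p$. The writer then differs from the new $v_p$. The assumption on the order ensures that $p$ never exceeds $k$. After the last message we continue to reveal values until $p=k$.

Consider the step that reveals $z_p$. Given $Y$, this value is independent of $f_{p+1}$. Replacing it by a uniform string changes the expectation of any function with values in $[0,1]$ by at most $\delta(z_p)$. So the distance $\delta(z_{p+1})$ after the step is at most the following quantity, evaluated before the step:
\[
\delta(z_p)+2^{-\ell}\sum_z\delta(f_{p+1}(z))
\le\delta(z_p)+\Big(2^{-\ell}\sum_zI(f_{p+1}(z);Y)\Big)^{1/2}.
\]
Here we used Pinsker's inequality and the concavity of the square root. The values $f_{p+1}(z)$ are independent, so the sum of the mutual informations is at most the entropy of $Y$. This is at most $H+k\ell$.

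At the end, $\delta(z_k)\le k\sqrt{(H+k\ell)/2^\ell}$. Given $Y$, the input of $v_{k+1}$ is independent of $z_k$, and the result follows.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $W=1$, $b\ge1$ and $\ell=7+\lceil\log(M^4b)\rceil$, and suppose that $m\ge3\ell$. Say that a randomized system solves a family of inputs if, on each input, every module outputs $w^*$ with probability at least $2/3$. Consider systems with messages of at most $b$ bits.
\begin{itemize}
\item[(a)] For every network there is a family that requires at least $|E|m/(2\ell)$ ticks.
\item[(b)] For every pipeline there is a family on which sweep systems require at least
\[
(n-1)\max\{1,\;m/(5\ell)\}\ \text{sweeps}.
\]
\end{itemize}
In both families the lightest interpretation is unique, and the same bounds hold for outputting $x^*$. Some strict system has records of $O(M)$ bits on these inputs. In a pipeline, with abstract costs defined as minima over cells, the inputs have conclusive abstractions of width $m+1$.
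\end{theorem}

\begin{proof}
We first build a family from any walk $v_1,\ldots,v_{k+1}$ that crosses each interface at most $m/\ell$ times. Step $j$ of the walk receives a \emph{slot} of $\ell$ bits on the interface between $v_j$ and $v_{j+1}$. The slots on an interface are placed from left to right in the order of the walk, and any unused bits come last.

Given functions $f_1,\ldots,f_k$, module $v$ imposes two conditions. The unused bits on its interfaces must be zero. Whenever $v_j=v$ with $j\le k$, slot $j$ must equal $f_j$ applied to slot $j-1$, where slot 0 is read as $0^\ell$. The cost is infinite if a condition fails. Otherwise it is zero, except that $v_{k+1}$ pays the first bit of slot $k$. Exactly one interpretation has finite weight. Its slots are $z_1,\ldots,z_k$, and $w^*$ is the first bit of $z_k$.

These inputs are easy for the following strict system. Any module whose cost function is not of the stated form raises an alarm, which is relayed for $n$ ticks. After an alarm, the modules exchange their entire cost functions, truncated at $W+1$, and solve the problem by enumeration. Without an alarm, they pass $z_1,\ldots,z_k$ along the walk and then relay $w^*$. In that case a record contains the output and at most $k+2|E|$ messages, each taking $O(\ell)$ bits with its tick and interface. This is $O(M)$ bits.

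For the abstraction, partition each interface $e$ into $\{x^*_e\}$ and $m$ other cells. Each of these is obtained by flipping one bit of $x^*_e$ and leaving the later bits free. Consider a sequence of cells containing at least one flipped bit. A flipped unused bit gives infinite cost. Otherwise, let $j$ be the earliest slot in the walk with a flipped bit. The cells fix slot $j-1$ to $z_{j-1}$ and exclude $z_j$ from slot $j$, so $v_j$ has infinite abstract cost. The abstraction is therefore conclusive.

Now choose the functions at random. By averaging we can fix the coins of a system so that $v_{k+1}$ still learns the first bit of $z_k$ with probability at least $2/3$. Write all messages on a shared board. Fewer than $k$ ticks or sweeps produce entropy $H\le2k|E|(b+1)\le2M^2b$. Since $k\ell\le M$, the bound in Lemma~\ref{lem:ptr} is at most
\[
\tfrac12+\sqrt{3M^4b/2^\ell}\le\tfrac12+\sqrt{3/128}<\tfrac23.
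\]
So in such a system $v_1,\ldots,v_k$ must be a subsequence of the order of writers.

For (a), replace each interface by $2\lfloor m/(2\ell)\rfloor$ parallel copies, and let the walk be an Euler tour. Then $k\ge|E|m/(2\ell)$. Suppose that the system takes fewer than $k$ ticks. The messages of one tick can be written in any order, so let $v_t$ write last in tick $t$. Matching $v_1,\ldots,v_k$ greedily against this order advances by exactly one term per tick. The sequence is not completed, which is a contradiction.

For (b), let $u$ be the largest odd integer that is at most $m/\ell$. Then $u\ge3$ and $u\ge3m/(5\ell)$. Let the walk cross the first interface $u$ times, then the second interface $u$ times, and so on. Thus $k=(n-1)u$. A monotone run of consecutive modules in this walk has at most three terms. The writers in a sweep come in monotone order, so the greedy matching advances by at most three terms per sweep. At least $k/3$ sweeps are therefore necessary.
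\end{proof}

The condition $m\ge3\ell$ holds whenever $b\le2^{m/3}/(256M^4)$. Suppose also that $b\ge M^8$ and that $M$ is sufficiently large. For inputs with records of $O(M)$ bits, Theorem~\ref{thm:speed} applies with $\beta=\Theta(b^{1/4})$. The best possible number of ticks then lies between
\[
\Omega\!\left(\frac{M}{\log b}\right)\qquad\text{and}\qquad
O\!\left(\frac{M\log^2 n}{\log b}\right)
\]
on every network. For the same message lengths, sweep systems on a pipeline need $\Omega(nM/\log b)$ ticks.

\section{Other Methods}
\label{sec:other}

\subsection{Halving and Delayed Prediction}

Aho et al.\ (1983) turned short certificates into a deterministic two-party protocol by repeatedly halving a set of candidates. Dolev and Feder (1992) studied the corresponding question for many parties. Trading longer messages for fewer rounds is familiar from the sampling method of Clarkson (1995), and from its distributed version by Assadi, Karpov, and Zhang (2019). These methods update a common state between rounds. Our elimination step is an idea of this kind. The new part is Lemma~\ref{lem:delay}, which lets every module proceed without waiting for that state.

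Several ingredients of the lemma have precedents. Nested power sums such as~(\ref{eq:count}) are used in inference by Liu and Ihler (2011). Coester and Lee (2019) weight conditional entropies by the scales of a tree metric to control movement in online algorithms. In online prediction, a delay can be absorbed by learning more slowly (Weinberger \& Ordentlich, 2002). Slowing every interface to suit the largest delay would cost a factor of the diameter. The counts in~(\ref{eq:count}) slow interface $e$ only by a factor $2^{\lambda(e)}$, which is $O(\log n)$ on average.

\subsection{Hierarchical and Distributed Search}

HA*LD orders all of its work with one global priority queue. It is not a sweep system, so Theorem~\ref{thm:lower}(b) does not apply to it directly. The bound does apply to methods that make two sweeps per level of a hierarchy. Once the number of interfaces exceeds their number of sweeps, they can be exact on the inputs of that theorem only with messages of length $\Omega(2^{m/3}/M^4)$. Pauls and Klein (2009) compare hierarchical A* with coarse-to-fine parsing experimentally.

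Certificates have also been used to analyze edge evaluations in lazy search (Haghtalab et al., 2018) and the running time of joins (Abo Khamis et al., 2015). Those results concern sequential work. In distributed constraint optimization, DPOP (Petcu \& Faltings, 2005) sends few messages but they can be exponentially long. ADOPT (Modi et al., 2005) sends short messages but can need exponentially many. Theorem~\ref{thm:speed} does not make hard inputs easy. It shows that when some exact system communicates little on an input, the lightest weight can also be found in few ticks.

\section{Conclusion}
\label{sec:concl}

For wide interfaces and inputs with short certificates, the time needed for feedback is governed by the total size of the interfaces, with little dependence on how the modules are connected. A recurrent system comes within a factor $O(\log^2 n)$ of the best time, while sweep systems can lose a further factor close to $n$.

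We have not closed the gap of $O(\log^2 n)$, and we have not optimized the polynomial overhead in message length. The speed-up theorem does not cover systems that are allowed to err. We have shown that local computation is efficient only for pipelines with abstraction hierarchies and polynomially bounded weights.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abo Khamis, M., Ngo, H., R\'e, C., \& Rudra, A. (2015). Joins via geometric resolutions: Worst-case and beyond. In \emph{PODS}. arXiv:1404.0703.

Aho, A., Ullman, J., \& Yannakakis, M. (1983). On notions of information transfer in VLSI circuits. In \emph{STOC}.

Assadi, S., Karpov, N., \& Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. In \emph{PODS}.

Charniak, E., et al.\ (2006). Multilevel coarse-to-fine PCFG parsing. In \emph{HLT-NAACL}.

Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2).

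Coester, C., \& Lee, J. (2019). Pure entropic regularization for metrical task systems. In \emph{COLT}.

Dolev, D., \& Feder, T. (1992). Determinism vs.\ nondeterminism in multiparty communication complexity. \emph{SIAM Journal on Computing}, 21(5).

Fakcharoenphol, J., Rao, S., \& Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and System Sciences}, 69(3).

Felzenszwalb, P., \& McAllester, D. (2007). The generalized A* architecture. \emph{Journal of Artificial Intelligence Research}, 29, 153--190. arXiv:1110.2216.

Haghtalab, N., Mackenzie, S., Procaccia, A., Salzman, O., \& Srinivasa, S. (2018). The provable virtue of laziness in motion planning. In \emph{ICAPS}. arXiv:1710.04101.

Liu, Q., \& Ihler, A. (2011). Bounding the partition function using H\"older's inequality. In \emph{ICML}.

Modi, P., Shen, W., Tambe, M., \& Yokoo, M. (2005). ADOPT: Asynchronous distributed constraint optimization with quality guarantees. \emph{Artificial Intelligence}, 161.

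Nisan, N., \& Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22(1).

Pauls, A., \& Klein, D. (2009). Hierarchical search for parsing. In \emph{NAACL-HLT}, 557--565.

Petcu, A., \& Faltings, B. (2005). A scalable method for multiagent constraint optimization. In \emph{IJCAI}.

Raphael, C. (2001). Coarse-to-fine dynamic programming. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 23(12).

Weinberger, M., \& Ordentlich, E. (2002). On delayed prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 48(7).

Yao, A. (1979). Some complexity questions related to distributive computing. In \emph{STOC}.

\endgroup
\end{document}
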